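# STRUCTURE OF APPROXIMATE SOLUTIONS OF CONTROLLABLE CONVEX VARIATIONAL PROBLEMS: A SHARP CRITERION FOR POLYNOMIAL RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider autonomous variational problems on long intervals $[0,T]$ with a convex lower semicontinuous integrand $f:R^n\times R^n\to R^1\cup\{\infty\}$. The integrand is coercive in the state, superlinear in the velocity, and controllable near one stationary point, which need not be the turnpike. Strict convexity is not assumed. We ask how accurately such a problem splits into two infinite horizon problems, one for each end point, and answer by means of a function $\Psi$ defined by a finite-dimensional maximization. Let $r$ decrease to zero with $r(T)/r(2T)$ bounded. The error in the optimal value is $O(r(T))$, uniformly over classes of boundary data with bounded steering cost, if and only if $\Psi(T)=O(r(T))$. In that case approximate solutions follow, near each end point, arcs which solve the corresponding infinite horizon problem with an additional error $O(r(T))$ in cost. For semialgebraic integrands the error in the value stays away from zero, or has exact order $T^{-\alpha}$ with $\alpha$ rational, or decays faster than every power of $T$.

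**Mathematics Subject Classification.** 49J99, 49N15.

**Keywords and phrases.** Approximate solution, duality, infinite horizon, rate of convergence, turnpike property.

## 1. Introduction

The subject of this paper is the behavior, for large $T$, of approximate solutions of the problem

$$\int_0^T f(v(t),v'(t))\,dt+g(v(T))\to\min,\qquad v:[0,T]\to R^n\text{ absolutely continuous},\quad v(0)=x. \tag{P}$$

The functions $f$ and $g$ are convex and may take the value $\infty$, so constraints are allowed. The choice $g=0$ leaves the right end point free, and the indicator function of a point fixes it.

Under strict convexity and suitable controllability, approximate solutions spend most of their time near a minimizer $\bar x$ of $f(\cdot,0)$. This is the turnpike property. We refer to [8] for its role in economics, to [17] for extended-valued integrands, and to [16] for a survey.

Zaslavski [18] described the two remaining regions, for $g=0$. Near $t=0$ an approximate solution follows an infinite horizon optimal arc starting at $x$ ([18], Thm. 3.2). Near $t=T$ it follows an arc which depends on $f$ alone ([18], Thm. 3.3). He assumes that $f$ is strictly convex, with a uniformity condition, that its domain is closed, and that $(\bar x,0)$ is interior to the domain. His proofs proceed by contradiction and do not say how large $T$ must be for a prescribed accuracy.

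Later work has gone mainly in two directions. Qualitative results are known for nonconvex problems with an asymptotic turnpike property [19] and for dissipative systems [7]. Exponential estimates are known for smooth nondegenerate problems [15] and for linear systems with smooth strongly convex costs [14]. Outside these settings there are sufficient conditions for weaker estimates, such as interior decay [9] and the measure turnpike property at a boundary steady state [11]. Exponential estimates can fail when constraints are active ([4], Rem. 4.3), and the examples of Section 3 show that every power rate occurs even under the assumptions of [18]. We know of no earlier result which determines the polynomial rate of a general convex integrand.

Our goal is to determine this rate. We assume convexity, lower semicontinuity, the growth condition of [18], and controllability near some stationary point. We define a function $\Psi$ by testing $f$ and its conjugate on ellipses.

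- Theorem 3.1 gives a quantitative form of both end point theorems of [18]. The error in cost is $O(r(T))$ whenever $\Psi=O(r)$, $r$ decreases to zero and $r(T)/r(2T)$ is bounded. Strict convexity is not needed, and $(\bar x,0)$ may lie on the boundary of the domain.
- Theorem 3.2 shows that, for every integrand satisfying our assumptions, the condition $\Psi=O(r)$ is also necessary.
- Theorem 3.3 deduces that the exponent of a semialgebraic integrand is rational or infinite.

The necessity concerns the optimal value, uniformly over a class of boundary data which includes fixed right end points. We do not claim that the resulting bounds on distances between arcs are optimal. The criterion also does not distinguish between rates faster than every power, so it does not replace the exponential estimates cited above.

Several ideas come from earlier work. Duality of arcs, and the use of the product of state and price as a Lyapunov function, are due to Rockafellar [12,13]. Leizarowitz [10] identified elliptic solutions as the obstruction to convergence in convex differential inclusions. Mixing a path with one that has slack is a device of Gale [8]. The form of our criterion is modeled on the resolvent criteria for the decay of linear semigroups [2,5], although we do not use those theorems. The main new step is Proposition 4.2, which extends a bound on the product of state and price from ellipses to arbitrary bounded arcs.

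## 2. Preliminaries

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. An *arc* is a locally absolutely continuous function from an interval into $R^n$. For an integrand $F$ put
$$I^F(a,b,v)=\int_a^bF(v(t),v'(t))\,dt.$$

Throughout the paper $f:R^n\times R^n\to R^1\cup\{\infty\}$ is convex and lower semicontinuous, and
$$f(x,y)\ge\max\{\psi(|x|),\ \psi(|y|)|y|\}-a_0, \tag{2.1}$$
where $a_0>0$ and $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing and tends to $\infty$. The only other standing assumption is the following.

**(A)** There are $x_0\in R^n$ and $\tau,\rho>0$ such that $f(x_0,0)<\infty$ and, for all $x,z$ in the ball $B=\{\xi:|\xi-x_0|\le\rho\}$, some arc $v$ satisfies $v(0)=x$, $v(\tau)=z$ and $I^f(0,\tau,v)<\infty$.

**Remark 2.1.** If some point $(x_0,0)$ is interior to $\mathrm{dom}(f)=\{f<\infty\}$, then (A) holds with straight segments. In [18] this is required of the point $(\bar x,0)$. Assumption (A) also allows domains without interior, such as those defined by controllable linear systems.

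The function $y\mapsto\inf_xf(x,y)$ is convex and bounded below. By (A) and Jensen's inequality it is finite near $0$, so it has a subgradient $l$ at $0$. Let $\bar x$ minimize $f(\cdot,0)$ and put $\mu=f(\bar x,0)$. We fix $l$ and $\bar x$, and translate the state so that $\bar x=0$. Then
$$L(x,y):=f(x,y)-\mu-\langle l,y\rangle\ge0,\qquad L(0,0)=0, \tag{2.2}$$
$$I^f(0,T,v)=T\mu+I^L(0,T,v)+\langle l,v(T)-v(0)\rangle. \tag{2.3}$$
The *cost* of an arc is the value of $I^L$ on it. Define the convex functions
$$V_T(x,z)=\inf\{I^L(0,T,v):v(0)=x,\ v(T)=z\},$$
$$h^+(x)=\inf\{I^L(0,\infty,X):X(0)=x\},\qquad h^-(z)=\inf\{I^L(-\infty,0,Y):Y(0)=z\}.$$
After decreasing $\rho$ we may assume that $V_\tau\le K_0$ on $B\times B$ for a constant $K_0$.

We use Tonelli's theorem in the following form.

**Proposition 2.1** ([6], Chap. 10; [18], Prop. 4.1)**.** *A uniformly bounded sequence of arcs on a compact interval, with bounded costs, has a subsequence converging uniformly to an arc. The cost of the limit is at most the lower limit of the costs along this subsequence.*

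With the bound (4.2) below and a diagonal argument, this shows that the infima defining $V_T$ and $h^\pm$ are attained when finite.

Let $\sigma(T,x,g)$ be the value of (P), and put $\tilde g=g+\langle l,\cdot\rangle$. The two infinite horizon problems are
$$I^L(0,\infty,X)\to\min,\qquad X(0)=x, \tag{P$^+$}$$
$$I^L(-\infty,0,Y)+\tilde g(Y(0))\to\min. \tag{P$^-$}$$
The first has value $h^+(x)$ and does not involve $g$. The second does not involve $x$, and we denote its value by $\pi(g)$. A *$\delta$-solution* of any of these problems is an admissible arc whose value exceeds the infimum by at most $\delta$.

For $M,T>0$ let $\mathcal D_M(T)$ be the set of pairs $(x,g)$ with the following properties:

- $g$ is convex and lower semicontinuous, and $g\ge-M(1+|\cdot|)$;
- $V_{T/4}(x,x_0)\le M$;
- there is $z_*$ with $V_{T/4}(x_0,z_*)\le M$ and $g(z_*)\le M$.

We verify in Section 8 that these classes contain the data considered in [18]. The *splitting error* is
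$$E_M(T)=\sup_{(x,g)\in\mathcal D_M(T)}\big|\sigma(T,x,g)-T\mu+\langle l,x\rangle-h^+(x)-\pi(g)\big|, \tag{2.4}$$
with $\sup\emptyset=0$. For large $T$ all terms are finite, by the first step of the proof of Theorem 3.1.

## 3. Main results

The assumptions of Section 2 are in force in all statements. Define the dual integrand
$$L^\circ(p,q)=\sup_{x,y}\{\langle q,x\rangle+\langle p,y\rangle-L(x,y)\}.$$
An arc is *elliptic* if it has the form $c_0+c_1\cos\omega t+c_2\sin\omega t$, with $\omega>0$ and $c_0,c_1,c_2\in R^n$. Constant arcs are included.

For $0<\eta\le1$ consider all elliptic arcs $u$ and $p$, of possibly different frequencies, such that
$$L(u(t),u'(t))\le\eta,\qquad L^\circ(p(t),p'(t))\le\eta\qquad\text{for all }t. \tag{3.1}$$
Put
$$\Phi(\eta)=\sup_{u,p}|\langle p(0),u(0)\rangle|,\qquad \Psi(T)=\sup_{0<\eta\le1}\{\Phi(\eta)-T\eta\}. \tag{3.2}$$
Since $u$ and $p$ can be shifted independently, $\Phi(\eta)$ bounds $|\langle p(s),u(t)\rangle|$ for all $s,t$. The function $\Phi$ is nondecreasing, and it is finite by Lemma 4.3. Hence $\Psi$ is nonnegative, bounded and nonincreasing, and $\Psi(T)\to\Phi(0+)$ as $T\to\infty$.

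A *rate function* is a nonincreasing function $r:(0,\infty)\to(0,\infty)$ which tends to zero at infinity and satisfies $r(T)\le Dr(2T)$ for some $D\ge1$ and all $T$. Examples are $T^{-\alpha}$ and $(\log(2+T))^{-\alpha}$ with $\alpha>0$. Every rate function is bounded below by a multiple of a power of $T$ for $T\ge1$, so $e^{-cT}=O(r(T))$ for each $c>0$.

**Theorem 3.1.** *Let $r$ be a rate function with $\Psi(T)=O(r(T))$, and let $M>0$. There are $C,c,T_0>0$ such that the following assertions hold for all $T\ge T_0$, $(x,g)\in\mathcal D_M(T)$ and $\delta\in[0,1]$.*

1. $E_M(T)\le Cr(T)$.
2. *If $v$ is a $\delta$-solution of* (P)*, then $I^L(T/3,2T/3,v)\le2\delta+Cr(T)$. Moreover, there are $(\delta+Cr(T))$-solutions $X$ of* (P$^+$) *and $Y$ of* (P$^-$) *such that*
$$|v(t)-X(t)|+|v(T-t)-Y(-t)|\le Ce^{-cT},\qquad t\in[0,T/3]. \tag{3.3}$$
3. *If $X$ and $Y$ are $\delta$-solutions of* (P$^+$) *and* (P$^-$)*, then some $(2\delta+Cr(T))$-solution $v$ of* (P) *satisfies* (3.3).

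The next theorem shows that the condition on $\Psi$ cannot be weakened for any integrand.

**Theorem 3.2.** *There are $M_0,C,c,T_0>0$ such that*
$$E_M(T)\ge\tfrac14\Psi(2T)-Ce^{-cT}\qquad\text{for all }M\ge M_0,\ T\ge T_0. \tag{3.4}$$
*Consequently, for $M\ge M_0$ and each rate function $r$, we have $E_M=O(r)$ if and only if $\Psi=O(r)$. Also, $E_M(T)\to0$ if and only if $\Phi(0+)=0$.*

We call $f$ semialgebraic if its epigraph is semialgebraic. The notation $F\asymp G$ means that $F=O(G)$ and $G=O(F)$.

**Theorem 3.3.** *Let $f$ be semialgebraic and $M\ge M_0$. Exactly one of the following cases occurs.*

1. *$\Phi(0+)>0$, and $\liminf_{T\to\infty}E_M(T)>0$.*
2. *$\Phi(\eta)\asymp\eta^\kappa$ as $\eta\to0$ for a rational $\kappa\in(0,1)$, and $E_M(T)\asymp T^{-\kappa/(1-\kappa)}$.*
3. *$\Phi(\eta)=O(\eta)$, and $E_M(T)=O(T^{-\alpha})$ for every $\alpha>0$.*

To turn errors in cost into distances we use the following condition, which is assumption (A2) of [18].

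**(U)** For all $N,\epsilon>0$ there is $\gamma>0$ such that
$$\tfrac12f(x_1,y_1)+\tfrac12f(x_2,y_2)-f\big(\tfrac{x_1+x_2}2,\tfrac{y_1+y_2}2\big)\ge\gamma$$
whenever $(x_i,y_i)\in\mathrm{dom}(f)$, $|x_i|,|y_i|\le N$ and $|x_1-x_2|\ge\epsilon$.

**Corollary 3.1.** *Assume* (U)*. Then $\Phi(0+)=0$. For all $M,\epsilon>0$ there are $\delta,T_0>0$ with the following property. If $T\ge T_0$ and $(x,g)\in\mathcal D_M(T)$, then* (P$^+$) *and* (P$^-$) *have unique solutions $X_x$ and $Y_g$, and each $\delta$-solution $v$ of* (P) *satisfies*
$$|v(t)-X_x(t)|+|v(T-t)-Y_g(-t)|\le\epsilon,\qquad t\in[0,T/3]. \tag{3.5}$$
*If $f$ is strongly convex, the left side of* (3.5) *is at most $C(\delta+1/T)^{1/2}$ for all $\delta\in[0,1]$ and $T\ge T_0$, where now $C$ and $T_0$ depend only on $f$ and $M$.*

The first part of the corollary contains Theorems 3.2 and 3.3 of [18], without the interiority and closedness assumptions. We conclude the section with three examples.

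**Example 3.1.** The arcs in (3.1) are uniformly bounded by Lemma 4.3, so a bound on either factor in (3.2) gives a rate. If $L(x,y)\ge c|x|^k$ with $c>0$, then $|u|=O(\eta^{1/k})$. In particular, every strongly convex $f$ has $\Phi(\eta)=O(\eta^{1/2})$ and $\Psi(T)=O(1/T)$, whichever constraints are active.

For the other factor we have $\langle p(t),y\rangle\le\eta+L(0,y)$ for all $y$. If $L(0,y)=O(|y|^m)$ near $0$ with $m>1$, this gives $|p|=O(\eta^{1-1/m})$. If $f(0,\cdot)$ is merely differentiable at $0$, it gives $\Phi(0+)=0$, with no strict convexity.

**Example 3.2.** Let $n=1$, $\alpha>0$, $f(x,y)=|x|^{1+1/\alpha}+|y|+y^2$ and $l=0$. The constants $u=\eta^{\alpha/(1+\alpha)}$ and $p=1$ satisfy (3.1). With Example 3.1 this gives $\Phi(\eta)\asymp\eta^{\alpha/(1+\alpha)}$, and hence $E_M(T)\asymp T^{-\alpha}$ for $M\ge M_0$. This integrand satisfies the assumptions of [18]. Adding the constraint $x\ge0$ puts the turnpike on the boundary and leaves the rate unchanged.

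**Example 3.3.** Let $n=2$, let $S$ be the rotation through a right angle, and let $f(x,y)=|y-Sx|^2+|x|^4$. Example 3.1 gives $\Phi(\eta)=O(\eta^{3/4})$. For a unit vector $e$, the arcs $u=\eta^{1/4}\exp(tS)e$ and $p=\eta^{1/2}\exp(tS)e$ satisfy (3.1), because $L^\circ(p,Sp)=|p|^2/4$. Thus $E_M(T)\asymp T^{-3}$ for $M\ge M_0$. Constant arcs contribute only $O(\eta)$ to $\Phi$, so stationary states alone do not determine the rate through (3.2).

## 4. Auxiliary results for the proof of Theorem 3.1

By (2.1), for each $N\ge1$ there is $R_N\ge1$ such that
$$L(x,y)\ge N(1+|y|)\quad\text{whenever }\max\{|x|,|y|\}\ge R_N. \tag{4.1}$$
Hence an arc $v$ of cost $I$ on any interval satisfies
$$\sup|v|\le\max\{\inf|v|,R_N\}+I/N,\qquad\int_t^{t+s}|v'|\le R_Ns+I/N. \tag{4.2}$$
For the first inequality, integrate $N|v'|\le L(v,v')$ over subintervals on which $|v|\ge R_N$. The second follows from $|y|\le R_N+L(x,y)/N$. Note also that $\inf|v|\le R_1$ for an arc of finite cost on a half-line.

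**Lemma 4.1.** *There are $C_1,c_1>0$ such that, for $T\ge2\tau$ and $x,z\in B$, some arc $w$ on $[0,T]$ goes from $x$ to $z$ and satisfies*
$$I^L(0,T,w)\le C_1,\qquad|w(t)|\le C_1e^{-c_1\min\{t,T-t\}}.$$
*Moreover, $h^\pm(x_0)\le C_1$.*

*Proof.* Choose $\theta\in(0,1)$ with $\theta x_0\in B$. Fix arcs of duration $\tau$ and cost at most $K_0$ from $x_0$ to $\theta x_0$ and back. By convexity and (2.2), their multiples by $\theta^j$ cost at most $\theta^jK_0$.

Write $T=2\tau+2k\tau+s$ with an integer $k\ge0$ and $0\le s<2\tau$. Go from $x$ to $x_0$ in time $\tau$, and then to $\theta^kx_0$ in $k$ steps. Rest there for time $s$, return to $x_0$ in $k$ steps, and go to $z$. The cost is at most
$$2K_0+2K_0/(1-\theta)+2\tau L(x_0,0).$$
The pointwise bound follows from the construction and (4.2). The last assertion follows from Proposition 2.1 as $T\to\infty$. □

**Lemma 4.2.** *For each $M>0$ there are $C_2,c_2>0$ with the following property. If $s\ge6\tau$, $\lambda=e^{-c_2s}$, and $u$ is an arc on $[0,s]$ with $|u|\le M$ and cost at most $M$, then*
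$$V_s\big((1-\lambda)u(0)+\lambda x_0,\ x_0\big)\le C_2,\qquad V_s\big(x_0,\ (1-\lambda)u(s)+\lambda x_0\big)\le C_2.$$

*Proof.* Put $\theta=\rho/(M+|x_0|)$, $c_2=\log(1+\theta)/(2\tau)$ and $\lambda_j=\min\{1,\lambda(1+\theta)^j\}$. The first index $k$ with $\lambda_k=1$ satisfies $k\tau\le\tau+s/2\le s-2\tau$.

Let $y_j=(1-\lambda_j)u(j\tau)+\lambda_jx_0$. For $j<k$ we have
$$y_{j+1}=(1-\lambda_j)u((j+1)\tau)+\lambda_j(x_0+e_j),\qquad e_j=\Big(\frac{\lambda_{j+1}}{\lambda_j}-1\Big)\big(x_0-u((j+1)\tau)\big),$$
and $|e_j|\le\rho$. By convexity,
$$V_\tau(y_j,y_{j+1})\le I^L(j\tau,(j+1)\tau,u)+\lambda_jK_0.$$
Sum these inequalities and use Lemma 4.1 on $[k\tau,s]$. This gives the first bound with $C_2=M+K_0(1+\theta)/\theta+C_1$. Reversing time gives the second. □

**Lemma 4.3.** *The elliptic arcs satisfying* (3.1) *with $\eta=1$ are uniformly bounded.*

*Proof.* By (4.1), $|u|\le R_2$. For $|e|\le\rho$, integrate $\frac d{dt}\langle p,w\rangle\le L(w,w')+1$ along an optimal arc $w$ from $x_0-e$ to $x_0$ on $[t,t+\tau]$. Maximizing over $e$, we obtain
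$$\rho|p(t)|\le K_0+\tau+\langle p(t)-p(t+\tau),x_0\rangle.$$
Hence the mean of $|p|$ over a period is at most $(K_0+\tau)/\rho$. This bounds the three coefficients of $p$. □

For the rest of this section and in Section 5 we fix $R\ge R_1+C_1$ and use the truncated dual integrand
$$H(p,q)=\sup\{\langle q,x\rangle+\langle p,y\rangle-L(x,y):|x|\le R,\ y\in R^n\}.$$
It is finite, convex and nonnegative, and $H(0,0)=0$. For $0<\eta\le1$,
$$H(p,q)\le\eta\quad\Longrightarrow\quad L^\circ(p/2,q/2)\le\eta. \tag{4.3}$$
Indeed, the concave function $\frac12(\langle q,x\rangle+\langle p,y\rangle)-L(x,y)$ vanishes at the origin and is at most $(\eta-L(x,y))/2$ for $|x|\le R$. By (4.1) it is nonpositive for $|x|=R$, and by concavity it is then nonpositive for $|x|>R$.

For arcs $v,p$ with $|v|\le R$ we have, almost everywhere,
$$\frac d{dt}\langle p,v\rangle\le L(v,v')+H(p,p'). \tag{4.4}$$
Let $I^H(0,T,p)<\infty$, and let $X$ and $Y$ be arcs on $[0,t_1]$ and $[t_2,T]$ bounded by $R$, where $t_1,t_2\in[0,T]$. Integrating (4.4) along $X$ and along $Y$ gives
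$$\begin{aligned}\langle p(T),Y(T)\rangle-\langle p(0),X(0)\rangle-I^H(0,T,p)\le{}&I^L(0,t_1,X)+I^L(t_2,T,Y)\\&+\langle p(t_2),Y(t_2)\rangle-\langle p(t_1),X(t_1)\rangle-\int_{t_1}^{t_2}H(p,p')\,dt.\end{aligned} \tag{4.5}$$
The last integral is oriented, so $t_1>t_2$ is allowed. The same inequality holds with $L$ and $H$ exchanged, provided the arc in the place of $p$ is bounded by $R$.

Put $Q(a,b)=I^L(a,b,v)+I^H(a,b,p)$, the pair $(v,p)$ being clear from the context. We call the pair *$\delta$-extremal* on $[a,b]$ if $|v|\le R$ and
$$Q(a,b)\le\langle p(b),v(b)\rangle-\langle p(a),v(a)\rangle+\delta.$$
By (4.4), the pair is then $\delta$-extremal on every subinterval.

We need the following form of the duality of [12].

**Proposition 4.1.** *Let $G:R^n\times R^n\to R^1\cup\{\infty\}$ be convex with compact sublevel sets, and let $G^*$ be its conjugate. If the left side below is finite, then*
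$$\min_{|v|\le R}\{I^L(0,T,v)+G(v(0),v(T))\}=-\inf_p\{I^H(0,T,p)+G^*(p(0),-p(T))\}.$$
*A $\delta_1$-solution $v$ of the first problem and a $\delta_2$-solution $p$ of the second form a $(\delta_1+\delta_2)$-extremal pair.*

*Proof.* The inequality "$\ge$" follows from (4.4) and Fenchel's inequality for $G$. For the converse we use the lopsided minimax theorem ([1], Chap. 6, Sect. 2). It states that $\min_\xi\sup_p\Lambda=\sup_p\inf_\xi\Lambda$ for a real function $\Lambda$ on a product of convex sets, provided $\Lambda$ is convex and lower semicontinuous in $\xi$, concave in $p$, and has compact sublevel sets in $\xi$ for one $p$.

Let $\xi=(w,y,x,z)\in L^1\times L^1\times R^n\times R^n$ range over the points with $|w|\le R$ a.e. and
$$F(\xi):=\int_0^TL(w,y)\,dt+G(x,z)<\infty.$$
For $p\in C^1([0,T];R^n)$ put
$$\Lambda(\xi,p)=F(\xi)-\int_0^T(\langle p',w\rangle+\langle p,y\rangle)\,dt+\langle p(T),z\rangle-\langle p(0),x\rangle.$$
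The function $F=\Lambda(\cdot,0)$ is weakly lower semicontinuous by convexity and Fatou's lemma. Its sublevel sets are weakly compact by (4.1) and the Dunford–Pettis theorem.

The supremum of $\Lambda$ over $p$ is $F(\xi)$ if $w$ is an arc from $x$ to $z$ with $w'=y$, and is $\infty$ otherwise. The infimum over $\xi$ is $-I^H(0,T,p)-G^*(p(0),-p(T))$. Here step functions $w,y$ suffice, because $H,p,p'$ are continuous. This proves the equality. The last assertion follows from it and Fenchel's inequality. □

**Lemma 4.4.** *For each $M_1>0$ there is $N_1\ge1$ with the following property. Let $s\ge0$ and $T\ge2s+4\tau$. Suppose that $x$ is joined to $x_0$, and $x_0$ to $z$, by arcs of duration $s$ which are bounded by $R$ and cost at most $M_1$. (For $s=0$ this means $x=z=x_0$.) If*
$$\langle p(T),z\rangle-\langle p(0),x\rangle-I^H(0,T,p)\ge-M_1,$$
*then $|p|\le N_1$ on $[s+2\tau,T-s-2\tau]$, and the integral of $H(p,p')$ over this interval is at most $N_1$.*

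*Proof.* Let $t_1\le t_2$ lie in this interval and let $|e|\le\rho$. Use Lemma 4.1 to extend the given arcs, so that the first reaches $x_0+e$ at time $t_1$ and the second starts from $x_0$ at time $t_2$. By (4.5),
$$I^H(t_1,t_2,p)+\langle p(t_1),x_0+e\rangle-\langle p(t_2),x_0\rangle\le3M_1+2C_1.$$
Taking $t_1=t_2$ bounds $|p|$. Then taking $e=0$ bounds the integral. □

Fix a rate function $r$ with constant $D$. For $T\in(0,\infty]$, we say that property $\Pi(N,\gamma,K,T)$ holds if
$$\min_{a\le t\le b}|\langle p(t),v(t)\rangle|\le\gamma Q(a,b)+Kr(b-a)$$
for all compact intervals with $0<b-a\le T$ and all arcs on them with $|v|\le R$ and $|p|\le N$. Applying the definition to $p/N$ and using the convexity of $H$, we get
$$\Pi(1,\gamma,K,T)\ \Longrightarrow\ \Pi(N,N\gamma,NK,T)\qquad(N\ge1). \tag{4.6}$$

**Lemma 4.5.** *Assume $\Pi(N,\gamma,K,T)$ with $\gamma\le1/(2D)$. Let $(v,p)$ be $\delta$-extremal on $[a,b]$, with $b-a\le T$, $|p|\le N$ and $Q(a,b)\le Q_0$. Then*
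$$Q(a+s,b-s)\le\big(4DK+Q_0/r(1)\big)r(s)+2\delta,\qquad0<s\le(b-a)/2.$$

*Proof.* Put $q(s)=Q(a+s,b-s)$ and $A=4DK+Q_0/r(1)$. The claim is clear for $s\le1$. Suppose that it holds for $s$ and that $2s\le(b-a)/2$. Choose minimizers of $|\langle p,v\rangle|$ in $[a+s,a+2s]$ and in $[b-2s,b-s]$, and use extremality between them. This gives
$$q(2s)\le\gamma q(s)+2Kr(s)+\delta\le(A/2+2DK)r(2s)+2\delta\le Ar(2s)+2\delta.$$
The lemma follows by induction. □

The next proposition is the main ingredient of the proof of Theorem 3.1.

**Proposition 4.2.** *Assume that $\Psi=O(r)$. For all $N\ge1$ and $\gamma>0$ there is $K$ such that $\Pi(N,\gamma,K,\infty)$ holds.*

## 5. Proof of Proposition 4.2

We first treat periodic arcs, where Fourier series connect general arcs with elliptic ones. We then show that the desired inequality on short intervals allows longer arcs to be made periodic at small cost. An induction on the length completes the proof.

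**Lemma 5.1.** *Let $v,p$ be $S$-periodic arcs with $|v|\le R$ and $Q(0,S)\le m$, where $0<m\le S/2$. For each closed interval $F$ of length $S/4$ and each integer $J\ge1$,*
$$\min_F|\langle p,v\rangle|\le C(n)\big(J\,\Phi(2m/S)+m/\sqrt J\big).$$

*Proof.* Give the circle of length $S$ its normalized measure. Put $\eta=2m/S$ and $e_j(t)=e^{2\pi ijt/S}$, and let $\hat v_j,\hat p_j$ be the Fourier coefficients of $v,p$.

For $j\ne0$, the convolution of $v$ with $1+\mathrm{Re}\,e_j$ is the elliptic arc $u=\hat v_0+\mathrm{Re}(\hat v_je_j)$. The kernel lies between $0$ and $2$ and has mean $1$, so Jensen's inequality gives $L(u,u')\le\eta$. Also $L(\hat v_0,0)\le\eta$. Thus the real and imaginary parts of every $\hat v_j$ are differences of two values of elliptic arcs on which $L\le\eta$. The same holds for $p$ with $H$ in place of $L$. By (4.3) and (3.2),
$$|\hat p_k\cdot\hat v_j|\le32\,\Phi(\eta)\qquad\text{for all }j,k, \tag{5.1}$$
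where the dot is the bilinear extension of the inner product.

Let $\mathbf A$ be the integral operator on $L^2$ of the circle with kernel $A(s,t)=\langle p(s),v(t)\rangle$. Its matrix in the basis $(e_j)$ is $A_{kj}=\hat p_k\cdot\hat v_{-j}$. Each diagonal of this matrix is a weighted shift. By (5.1), the part with $|k-j|\le J$ has operator norm at most $32(2J+1)\Phi(\eta)$.

For fixed $s$, (4.4) shows that the periodic function $t\mapsto A(t+s,t)$ has positive variation at most $m$ over a period. Its total variation is therefore at most $2m$. For $d\ne0$, its $d$-th Fourier coefficient $\sum_kA_{k,k-d}e_k(s)$ has modulus at most $m/(\pi|d|)$. Parseval's identity in $s$ gives
$$\sum_k|A_{k,k-d}|^2\le\frac{m^2}{\pi^2d^2}.$$
Hence the part of $\mathbf A$ with $|k-j|>J$ has Hilbert–Schmidt norm at most $m/\sqrt J$. Since $\mathbf A$ has rank at most $n$,
$$\|A\|_{L^2}\le\sqrt n\,\|\mathbf A\|\le\sqrt n\big(32(2J+1)\Phi(\eta)+m/\sqrt J\big). \tag{5.2}$$

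Finally, for $t_0,\dots,t_n\in F$ the matrix $(A(t_i,t_j))$ has order $n+1$ and rank at most $n$. It is therefore not strictly diagonally dominant, and
$$\min_{t\in F}|A(t,t)|\le\sum_{i\ne j}|A(t_i,t_j)|.$$
The average of the right side over $F^{n+1}$ is at most $4n(n+1)\|A\|_{L^2}$, by the Cauchy–Schwarz inequality. Now apply (5.2). □

Let $N_*$ be the constant $N_1$ of Lemma 4.4 for $M_1=8|x_0|+8R+1$. By (4.6), it suffices to prove the proposition for $N=1$ and a fixed $\gamma\le1/(2DN_*)$. In the rest of this section, constants denoted by $C$ may depend on $f,R,r,\gamma$. They never depend on $K$, on $T$ or on the arcs.

**Lemma 5.2.** *Assume $\Pi(1,\gamma,K,T)$, where $K\ge1$ and $12\tau\le T<\infty$. Let $X,Y$ be arcs on $[0,T]$.*

1. *If $|X|,|Y|\le R$, there is an arc $v$ with $|v|\le R$ such that*
$$I^L(0,T,v)+|v(0)-X(0)|+|v(T)-Y(T)|\le2I^L(0,T,X)+2I^L(0,T,Y)+CKr(T).$$
2. *If $|X|,|Y|\le1$, there is an arc $p$ such that*
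$$I^H(0,T,p)+|p(0)-X(0)|+|p(T)-Y(T)|\le2I^H(0,T,X)+2I^H(0,T,Y)+CKr(T).$$

*Proof.* Put $\delta=\min\{1,r(T)\}$. In each case we apply Proposition 4.1, and take a solution $v$ of its first problem and a $\delta$-solution $p$ of its second. Let $W$ denote the left side of the inequality to be proved.

In case 1 take $G(x,z)=|x-X(0)|+|z-Y(T)|$. Then $|p(0)|,|p(T)|\le1$ and
$$W\le\langle p(T),Y(T)\rangle-\langle p(0),X(0)\rangle-I^H(0,T,p)+\delta. \tag{5.3}$$

In case 2 take $G(x,z)=\langle X(0),x\rangle-\langle Y(T),z\rangle$ for $|x|,|z|\le1$, and $G=\infty$ otherwise. Then $W$ is the value of the dual functional at $p$, so
$$W\le\langle Y(T),v(T)\rangle-\langle X(0),v(0)\rangle-I^L(0,T,v)+\delta. \tag{5.4}$$
Comparison of $p$ with the zero arc gives $W\le3$, and hence $|p(0)|,|p(T)|\le4$.

In both cases $(v,p)$ is $\delta$-extremal, so $Q(0,T)\le8R+1$. Lemma 4.4 with $s=0$ gives $|p|\le N_*$ on $[2\tau,T-2\tau]$. Apply (4.6) and Lemma 4.5 on this interval, with $s=T/3-2\tau\ge T/6$. We obtain
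$$Q(T/3,2T/3)\le CKr(T). \tag{5.5}$$

In case 1, apply $\Pi(N_*,N_*\gamma,N_*K,T)$ to $(X,p)$ and to $(Y,p)$ on $[T/3,2T/3]$. By (5.5), this interval contains points $t_1,t_2$ with
$$|\langle p(t_1),X(t_1)\rangle|+|\langle p(t_2),Y(t_2)\rangle|\le I^L(0,T,X)+I^L(0,T,Y)+CKr(T).$$
The assertion follows from (5.3), (4.5) and (5.5).

In case 2, apply $\Pi(1,\gamma,K,T)$ to $(v,X)$ and to $(v,Y)$ on the same interval. Conclude from (5.4), (5.5) and the version of (4.5) with $L$ and $H$ exchanged. □

*Proof of Proposition 4.2.* We will find $T_1,K_1$ such that, for $T\ge T_1$ and $K\ge K_1$, property $\Pi(1,\gamma,K,T)$ implies
$$\min_{[0,3T]}|\langle p,v\rangle|\le\gamma Q(0,3T)+Kr(3T) \tag{5.6}$$
for all arcs with $|v|\le R$ and $|p|\le1$. This suffices. Indeed, if $K\ge\max\{K_1,R/r(3T_1)\}$, then $\Pi(1,\gamma,K,3T_1)$ holds because $|\langle p,v\rangle|\le R$. By induction, (5.6) then gives $\Pi(1,\gamma,K,3^jT_1)$ for every $j\ge1$.

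Let $T\ge\max\{12\tau,4\}$ and $K\ge1$, and put
$$m_0=Q(0,3T)+Kr(T).$$
If the right side of (5.6) is at least $R$, there is nothing to prove. Since $r(T)\le D^2r(3T)$, we may therefore assume that $m_0\le C$.

In the first step we make $v$ periodic. Apply Lemma 5.2(1) with $X=v(2T+\cdot)$ and $Y=v|_{[0,T]}$. We get an arc $v_1$ on $[0,T]$ such that its cost and the lengths of
$$j_1=v_1(0)-v(2T),\qquad j_2=v(T)-v_1(T)$$
are at most $d:=Cm_0$. Let $\check v$ be the $2T$-periodic function equal to $v$ on $[T,2T)$ and to $v_1(\cdot-2T)$ on $[2T,3T)$. Its jumps are $j_1$ at $2T$ and $j_2$ at $3T$.

Put $\lambda=d/(d+\rho)$. Then $\lambda\le Cm_0$, $1-\lambda\ge1/C$, and the points $z_i=x_0+(1-\lambda)j_i/\lambda$ lie in $B$. Let $w$ be the $2T$-periodic function given by the arcs of Lemma 4.1 from $x_0$ to $z_1$ on $[T,2T)$, and from $x_0$ to $z_2$ on $[2T,3T)$. The jumps cancel in
$$\tilde v=(1-\lambda)\check v+\lambda w.$$
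Thus $\tilde v$ is a $2T$-periodic arc, bounded by $R$, with cost at most $Cm_0$ over a period.

In the second step we do the same for $p$, using Lemma 5.2(2). We replace $x_0$ by $0$ and $\rho$ by $1$. In place of the arcs of Lemma 4.1 we take arcs which vanish until the last unit of time and are affine afterwards. Their $H$-integrals are bounded, because $H$ is continuous and $H(0,0)=0$. We obtain a $2T$-periodic arc $\tilde p$ whose $H$-integral over a period is at most $Cm_0$. On $F=[5T/4,7T/4]$ it equals $(1-\lambda')p$, where $1/C\le1-\lambda'\le1$.

In the third step we apply Lemma 5.1 to $(\tilde v,\tilde p)$, with $S=2T$ and $m=Cm_0$. The condition $m\le T$ holds once $T$ exceeds a constant independent of $K$. For every $\beta>0$, (3.2) gives $\Phi(m/T)\le\beta m+\Psi(\beta T)$. On $F$ we have $|\lambda w|\le Cm_0e^{-c_1T/4}$. Therefore
$$\min_F|\langle p,v\rangle|\le C\big(J^{-1/2}+J\beta+e^{-c_1T/4}\big)m_0+CJ\,\Psi(\beta T).$$
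Choose first $J$, then $\beta$, and then $T_1$, so that the coefficient of $m_0$ is at most $\min\{\gamma,1/(2D^2)\}$ for $T\ge T_1$. These choices do not depend on $K$. Since $\Psi=O(r)$ and $r$ is a rate function, the last term is at most $C'r(3T)$, with $C'$ independent of $K$ and $T$. Hence
$$\min_F|\langle p,v\rangle|\le\gamma Q(0,3T)+\tfrac12Kr(3T)+C'r(3T).$$
This proves (5.6) with $K_1=\max\{1,2C'\}$. □

## 6. Proof of Theorem 3.1

Assume that $\Psi=O(r)$. Constants now depend only on $f$, $r$ and $M$. We begin with fixed end points.

**Proposition 6.1.** *For each $M>0$ there is $C$ such that*
$$|V_T(x,z)-h^+(x)-h^-(z)|\le Cr(T-2s_0)$$
*whenever $s_0>0$, $V_{s_0}(x,x_0)\le M$, $V_{s_0}(x_0,z)\le M$ and $T\ge2s_0+8\tau$.*

*Proof.* Put $s_1=s_0+2\tau$. By Lemma 4.1, the numbers $h^+(x)$, $h^-(z)$ and $V_T(x,z)$ for $T\ge2s_1$ are at most $2M+C_1$. By (4.2), we can fix $R\ge R_1+C_1$, depending only on $f$ and $M$, which bounds every arc through $x$ or $z$ of cost at most $2M+C_1$.

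Let $s>0$ and $T\ge2s_1+4s$. Let $v_T$ attain $V_T(x,z)$. Apply Proposition 4.1 to the indicator function of $(x,z)$, and let $p$ be a $\delta$-solution of the dual problem, with $\delta=\min\{1,r(s)\}$. Then
$$\langle p(T),z\rangle-\langle p(0),x\rangle-I^H(0,T,p)\ge V_T(x,z)-\delta\ge-1. \tag{6.1}$$
By Lemma 4.4, $|p|\le N$ on $[s_1,T-s_1]$, and $Q(s_1,T-s_1)\le C$ for the pair $(v_T,p)$. Proposition 4.2 with $\gamma=1/(2D)$ and Lemma 4.5 now give
$$Q(s_1+s,\ T-s_1-s)\le Cr(s). \tag{6.2}$$

Write $a=s_1+s$ and $b=s_1+2s$. Let $X$ and $Y$ be arcs on $[0,b]$ and $[-b,0]$, bounded by $R$, with $X(0)=x$ and $Y(0)=z$. Apply Proposition 4.2 to $(X,p)$ on $[a,b]$, and to $(Y(\cdot-T),p)$ on $[T-b,T-a]$. Insert the resulting times $t_1\le t_2$ in (4.5). With (6.1) and (6.2) we obtain
$$V_T(x,z)\le I^L(0,b,X)+I^L(-b,0,Y)+I^L(a,b,X)+I^L(-b,-a,Y)+Cr(s). \tag{6.3}$$

Let $T'\ge2s_1+4s$ be another horizon, and take $X=v_{T'}$ and $Y=v_{T'}(T'+\cdot)$. By (6.2) for $T'$, inequality (6.3) becomes
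$$V_T(x,z)\le V_{T'}(x,z)+Cr(s).$$
The roles of $T$ and $T'$ can be exchanged. Hence $V_T(x,z)$ has a limit $V_\infty$ and, for $T\ge2s_0+8\tau$,
$$|V_T(x,z)-V_\infty|\le Cr\big((T-2s_1)/4\big)\le CD^3r(T-2s_0).$$

It remains to identify the limit. Proposition 2.1, applied to both ends of $v_T$ with a diagonal argument, gives $V_\infty\ge h^+(x)+h^-(z)$. For the reverse inequality, use in (6.3) arcs attaining $h^+(x)$ and $h^-(z)$, and let $s\to\infty$ with $T=2b$. □

*Proof of Theorem 3.1.* Let $T$ be large, let $(x,g)\in\mathcal D_M(T)$, and let $z_*$ be as in the definition of this class. Put
$$\mathcal J(v)=I^L(0,T,v)+\tilde g(v(T)),\qquad\mathcal J(X,Y)=I^L(0,\infty,X)+I^L(-\infty,0,Y)+\tilde g(Y(0)).$$
By (2.3), their infima subject to $v(0)=x$ and $X(0)=x$ are
$$m_T=\sigma(T,x,g)-T\mu+\langle l,x\rangle,\qquad m_\infty=h^+(x)+\pi(g).$$

In the first step we collect bounds, without using the hypothesis on $\Psi$. By Lemma 4.1 and (4.2), there are arcs $w^+$ on $[0,T/3]$ from $x$ to $x_0$, and $w^-$ on $[-T/3,0]$ from $x_0$ to $z_*$, whose costs and suprema are at most $C$. Similarly, $m_T,h^+(x),\pi(g)\le C$.

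We have $\tilde g\ge-M-(M+|l|)|\cdot|$. Thus (4.2) with $N=2(M+|l|)+1$ gives
$$\mathcal J(v)\ge\tfrac12I^L(0,T,v)-C,$$
and the analogous inequality holds for (P$^-$). Hence all $1$-solutions of the three problems have costs and suprema at most $C$. For (P) and (P$^-$) we also have $|\tilde g|\le C$ at their terminal points.

In the second step we pass from (P) to the infinite horizon problems. Let $\lambda=e^{-cT}$ be given by Lemma 4.2, for the bounds just obtained and $s=T/12$. For a $1$-solution $v$ of (P), define
$$X=(1-\lambda)v+\lambda w^+\ \text{ on }[0,T/3],\qquad Y=(1-\lambda)v(T+\cdot)+\lambda w^-\ \text{ on }[-T/3,0].$$
Put $x'=X(T/3)$ and $z'=Y(-T/3)$. Apply Lemma 4.2 to $v$ on $[T/3,5T/12]$ and on $[7T/12,2T/3]$. It shows that $V_{T/12}(x',x_0)$ and $V_{T/12}(x_0,z')$ are at most $C$. By Proposition 6.1, convexity and Lemma 4.1,
$$h^+(x')+h^-(z')\le V_{T/3}(x',z')+Cr(T)\le I^L(T/3,2T/3,v)+\lambda C_1+Cr(T).$$
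Extend $X$ and $Y$ to half-lines by arcs attaining $h^+(x')$ and $h^-(z')$. Then (3.3) holds. By the convexity of $L$ and $\tilde g$, and since $\lambda=O(r(T))$,
$$\mathcal J(X,Y)\le\mathcal J(v)+Cr(T). \tag{6.4}$$

In the third step we reverse the construction. Given $1$-solutions $X$ and $Y$, put $v=(1-\lambda)X+\lambda w^+$ on $[0,T/3]$ and $v(T+\cdot)=(1-\lambda)Y+\lambda w^-$ on $[-T/3,0]$. Let $x'=v(T/3)$ and $z'=v(2T/3)$. Lemma 4.2, applied to $X$ and $Y$, again allows us to use Proposition 6.1. By the convexity of $h^\pm$ we get
$$V_{T/3}(x',z')\le I^L(T/3,\infty,X)+I^L(-\infty,-T/3,Y)+2\lambda C_1+Cr(T).$$
Fill the middle third with an optimal arc. Then (3.3) holds and
$$\mathcal J(v)\le\mathcal J(X,Y)+Cr(T). \tag{6.5}$$

Inequalities (6.4) and (6.5) give $|m_T-m_\infty|\le Cr(T)$, which is assertion 1. Together with (6.5) this gives assertion 3. If $v$ is a $\delta$-solution, then (6.4) gives $\mathcal J(X,Y)\le m_\infty+\delta+Cr(T)$. The excesses of $X$ and $Y$ over their respective infima are nonnegative, so each is at most $\delta+Cr(T)$.

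In the last step we estimate the cost of a $\delta$-solution $v$ on the middle third. Take $R\ge R_1+C_1$ large enough to bound all $1$-solutions of (P), and the arcs attaining $V_{T/4}(x,x_0)$ and $V_{T/4}(x_0,z_*)$. Apply Proposition 4.1 with $G(\xi,z)=\tilde g(z)$ if $\xi=x$ and $|z|\le R$, and $G=\infty$ otherwise. Let $p$ be a $\delta'$-solution of the dual problem, with $\delta'=\min\{1,r(T)\}$. Fenchel's inequality at $(x,z_*)$ gives
$$\langle p(T),z_*\rangle-\langle p(0),x\rangle-I^H(0,T,p)\ge m_T-1-\tilde g(z_*)\ge-C.$$
Hence Lemma 4.4 applies with $s=T/4$. The pair $(v,p)$ is $(\delta+\delta')$-extremal. Proposition 4.2 and Lemma 4.5 on $[T/4+2\tau,3T/4-2\tau]$, with $s=T/12-2\tau$, now give
$$I^L(T/3,2T/3,v)\le2\delta+Cr(T).$$
This completes the proof of assertion 2. □

## 7. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* It suffices to show that
$$4E_M(T)\ge\Phi(\eta)-2T\eta-Ce^{-cT}\qquad\text{for all }\eta\in(0,1].$$
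We may assume that $T\eta\le\Phi(1)$, since otherwise the right side is negative.

Let $u,p$ be elliptic arcs satisfying (3.1), and put $\phi=|\langle p(0),u(0)\rangle|$. After a shift of time, either $\langle p(0),u(0)\rangle=-\phi$ or $\langle p(T),u(T)\rangle=\phi$. The arc $u$ is bounded by $R_2$ and costs at most $\Phi(1)$ on $[0,T]$. Take $\lambda=e^{-cT}$ from Lemma 4.2, for these bounds and $s=T/4$, and put
$$x=(1-\lambda)u(0)+\lambda x_0,\qquad z=(1-\lambda)u(T)+\lambda x_0,\qquad o=\lambda x_0.$$

Apply that lemma to $u$ and to the zero arc. It gives $M_0$, depending only on $f$, such that the four problems with initial point $x$ or $o$, and fixed terminal point $z$ or $o$, have data in $\mathcal D_{M_0}(T)$. For fixed end points, the expression in (2.4) is $|V_T-h^+-h^-|$. When the four errors are combined, the terms $h^\pm$ cancel. For $M\ge M_0$ this gives
$$V_T(x,o)+V_T(o,z)\le V_T(x,z)+V_T(o,o)+4E_M(T)\le T\eta+2\lambda C_1+4E_M(T), \tag{7.1}$$
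where the second inequality uses convexity and Lemma 4.1.

On the other hand, (3.1) implies that
$$V_T(\xi,\zeta)\ge\langle p(T),\zeta\rangle-\langle p(0),\xi\rangle-T\eta\qquad\text{for all }\xi,\zeta.$$
By Lemma 4.3, one of the two nonnegative terms on the left of (7.1) is therefore at least $\phi-T\eta-C\lambda$. Taking the supremum over $u,p$ proves (3.4).

If $E_M=O(r)$, then (3.4) gives $\Psi=O(r)$. The converse is Theorem 3.1. If $E_M(T)\to0$, then (3.4) gives $\Phi(0+)=0$. Conversely, if $\Phi(0+)=0$, then
$$r(T)=\sup_{s\ge1}\ \min\{1,s/T\}\,(\Psi(s)+1/s) \tag{7.2}$$
is a rate function with $D=2$ which dominates $\Psi$ on $[1,\infty)$. Theorem 3.1 applies with this $r$. □

**Remark 7.1.** If $x_0=\bar x=0$, as in [18], end points in the fixed ball $B$ suffice for the lower bound. Put $\theta=\min\{1,\rho/R_2\}$ and repeat the argument with $x=\theta u(0)$, $z=\theta u(T)$ and $o=0$. It gives
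$$\sup_{x,z\in B}|V_T(x,z)-h^+(x)-h^-(z)|\ge\tfrac\theta4\Psi(2T/\theta).$$

*Proof of Theorem 3.3.* For an elliptic arc $u$, the first condition in (3.1) says that
$$L\big(c_0+ac_1+bc_2,\ \omega(ac_2-bc_1)\big)\le\eta\qquad\text{whenever }a^2+b^2=1.$$
The condition on $p$ has the same form. By the Tarski–Seidenberg theorem, a set defined from semialgebraic sets by a first order formula is semialgebraic [3]. Hence $L^\circ$ and $\Phi$ are semialgebraic.

A real semialgebraic function on $(0,1]$ either vanishes near $0$, or equals $c\eta^\kappa(1+o(1))$ with $c\ne0$ and $\kappa$ rational, by its Puiseux expansion [3]. Since $\Phi$ is bounded, $\kappa\ge0$.

If $\kappa=0$, then (3.4) gives case 1. If $0<\kappa<1$, then (3.2) gives $\Psi(T)\asymp T^{-\kappa/(1-\kappa)}$, and Theorems 3.1 and 3.2 give case 2. Otherwise $\Phi(\eta)\le C\eta$ on $(0,1]$, so $\Psi(T)=0$ for $T\ge C$. Theorem 3.1 then applies with every rate function, which gives case 3. □

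## 8. Proof of Corollary 3.1

By (U) and (2.2), $L(x,y)=0$ implies $x=0$. The sublevel sets of $L$ are compact, so
$$\inf\{L(x,y):|x|\ge\epsilon\}>0\qquad\text{for each }\epsilon>0. \tag{8.1}$$
With Lemma 4.3 this gives $\Phi(0+)=0$, and Theorem 3.1 applies with the rate (7.2). Solutions $X_x$ and $Y_g$ exist by Proposition 2.1 and the bounds in the first step of the proof of that theorem.

Let $X$ be a $1$-solution of (P$^+$), and suppose that $|X-X_x|\ge\epsilon/3$ at some time. By (4.2), these arcs are bounded and equicontinuous, with bounds depending only on $f$ and $M$. Hence $|X-X_x|\ge\epsilon/6$ on an interval of length $s=s(M,\epsilon)$. By (4.2) and Chebyshev's inequality, both velocities are bounded by a constant $N(M,\epsilon)$ on at least half of this interval. Applying (U) to $(X+X_x)/2$, we obtain
$$h^+(x)\le\tfrac12I^L(0,\infty,X)+\tfrac12h^+(x)-\tfrac12\gamma s,$$
where $\gamma=\gamma(M,\epsilon)>0$. Thus the excess of $X$ is at least $\gamma s$. Since $\tilde g$ is convex, the same argument applies to (P$^-$). This proves uniqueness. By Theorem 3.1, it also proves (3.5) as soon as $\delta+Cr(T)<\min\{1,\gamma s\}$ and $Ce^{-cT}\le\epsilon/3$.

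Now suppose that $f(x,y)-\frac\nu2(|x|^2+|y|^2)$ is convex for some $\nu>0$. By Example 3.1 we may take $r(T)=1/T$. Comparison with the midpoint gives
$$I^L(0,\infty,X)-h^+(x)\ge\frac\nu4\int_0^\infty\big(|X-X_x|^2+|X'-X_x'|^2\big)\,dt\ge\frac\nu4\sup|X-X_x|^2,$$
and likewise for (P$^-$). The last assertion of the corollary follows from Theorem 3.1. □

We finally check that the corollary contains the end point theorems of [18]. Under the assumptions of that paper we take $x_0=\bar x=0$ and $g=0$. The initial points considered there satisfy $|x|\le M$ and admit an arc $u$ from $x$ with $I^f(0,T,u)-T\mu\le M$ for all $T$. By (2.3) and (4.2), the total cost of $u$ is bounded in terms of $M$. By (8.1), $u$ enters $B$ within a time bounded in terms of $M$. Lemma 4.1 then shows that $(x,0)\in\mathcal D_{M'}(T)$ for all $T\ge T'$, where $M'$ and $T'$ depend only on $f$ and $M$.

By (8.1) and (4.2), arcs of finite cost on a half-line tend to $0$. Using also (2.3), we see that for every arc $u$ from $x$ the quantity $I^f(0,T,u)-T\mu+\langle l,x\rangle$ tends to $I^L(0,\infty,u)\in[0,\infty]$. Hence $X_x$ is the overtaking optimal function $Y^{(f,x)}$ of [18]. In the same way, formula (3.11) of [18] identifies $t\mapsto Y_0(-t)$ with the function $\Lambda^{(x_*)}$ of that paper.
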